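# Capacity of Quantum Private Information Retrieval with Unentangled Communicating Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic private information retrieval from several servers assumes that the servers do not all talk to each other. We show that, with interaction and quantum answers, this assumption can be replaced by a bound on their entanglement. Two malicious servers may exchange unlimited classical messages during the protocol and merge their quantum memories afterwards, but they have only $E$ ebits while it runs. For a fixed number $f$ of $L$-bit files, we prove that the capacity with statistical user secrecy is $1$ when $E=o(L)$, whereas the classical capacity is $1/f$. Three rounds with classical queries suffice. When $E=eL$, the capacity is at most $1/\min\{f,\max\{1+e,2e\}\}$. We also treat arbitrary $f$, $L$ and $E$. With many rounds and a small constant secrecy error, the optimal communication is $\min\{fL,L+E\}$ up to a factor polylogarithmic in $fL$.

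## I. Introduction

In Private Information Retrieval (PIR), formulated in [1], a user reads one of $f$ files without disclosing which one. With a single server, all files must be downloaded. This holds classically [1], and also with quantum communication if the server may be malicious [2], [3]. The usual remedy is to use several servers that do not communicate.

For $n$ such servers, the paper [4] found the capacity, i.e., the best ratio of the file length to the download, to be $(1-n^{-1})/(1-n^{-f})$. For one-bit files, two servers need only $2^{O((\log\log f)^2)}$ bits of communication [5]. Song and Hayashi [6] proved that the capacity of Quantum PIR (QPIR) is $1$ when the servers share entanglement. They later treated collusion of $t<n$ servers [7]. In each of these protocols, the servers learn the index if they all compare their queries, and the user cannot detect this.

In this paper, we let the servers communicate. We use the multi-round model of [6], with classical queries and quantum answers, and two servers. Both may deviate arbitrarily and exchange any number of classical messages at any time. When the protocol ends, they may perform any joint quantum measurement. We bound only the entanglement, including quantum communication, available to them during the protocol. Table I summarizes the capacities.

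**Table I. Capacities with two servers and $f$ files of $L$ bits**

| Servers during the protocol | Classical answers | Quantum answers |
|---|---|---|
| No communication | $1/(2-2^{1-f})$ [4] | $1$, with prior entanglement [6] |
| Classical communication, $o(L)$ ebits | $1/f$ [1] | $1$ (this paper) |
| Classical communication, at least $fL/2$ ebits | $1/f$ [1] | $1/f$ (this paper) |

Thus the capacity is $1$ if the servers have entanglement alone or classical communication alone, and it is trivial if they have enough of both. A second protocol handles short files. It retrieves one bit from unentangled communicating servers with polylogarithmic communication and negligible leakage. In both protocols the user secrecy is statistical. We do not require server secrecy.

Several earlier works are close to ours. The single-server protocols of Le Gall [8] and Kerenidis et al. [9] have sublinear communication, but they are not private against a malicious server. We borrow the phase query of [8] and the sequential simulation of many servers from [9]. Aharonov et al. [10] identified the use of a superposition of databases as the essential attack on these protocols, and suggested that a second server might prevent it. The protocol of [11] can detect a curious server but does not stop it from learning the index. The paper [12] protects a message, though not the index, against specious servers that communicate after the protocol.

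Our adversary comes from multi-prover quantum interactive proofs. Ben-Or, Hassidim and Pilpel [13] used superposed questions and swap tests to obtain a constant soundness gap against unentangled provers with classical communication. We need a secrecy guarantee, with an error small enough to absorb a factor exponential in $E$. Our main tool, Lemma III.1, bounds the information retained by servers that pass parallel swap tests.

Section II defines the model and states the results. Section III constructs the capacity-achieving protocol, and Section IV proves the converse. Section V treats files of arbitrary length, and Section VI concludes.

*Notations.* We write $[m]=\{1,\dots,m\}$. Logarithms are to base $2$, and $h_2$ is the binary entropy. The operator norm and the trace norm are $\|\cdot\|$ and $\|\cdot\|_1$. Inverses are taken on supports, and identity factors are omitted. The state of $N$ Bell pairs is $|\Phi_N\rangle$. For a bit string $v$, $\mathsf X^v$ and $\mathsf Z^v$ are the usual Pauli operators.

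## II. QPIR Protocol and Main Theorems

### A. Formal definition of QPIR protocol

*1) Protocol.* Each of $\mathtt{serv}_1$ and $\mathtt{serv}_2$ stores the independent uniform files $W=(W_1,\dots,W_f)$, where $W_k\in\{0,1\}^L$ and $f\ge2$. The user has an index $K\in[f]$.

In each round, the user applies an instrument to its memory and sends a classical query to each server. A query may be the symbol "abort". Each server applies a channel, depending on $W$ and its queries so far, and returns a prescribed number of qubits. After the last round, the user outputs $M$. Honest servers neither communicate nor share entanglement. All systems are finite-dimensional.

*2) Security.* The error probability with honest servers is
$$P_{\rm err}=\max_k\Pr[M\ne W_k\mid K=k].$$

In an *$E$-attack*, the servers start with $E$ shared Bell pairs. They interact with the honest user by arbitrary local operations, and exchange arbitrarily many classical messages. By teleportation, this includes attacks that send $E$ qubits between the servers.

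Let $\rho_k$ be the final joint state of both servers, including their classical records, when $K=k$. The user secrecy is
$$\delta_E=\sup_{E\text{-attacks}}\ \max_{k,k'}\ \tfrac12\|\rho_k-\rho_{k'}\|_1 .$$
The trace norm accounts for every joint measurement made after the protocol. There is no conditioning on the absence of an abort, so the index is protected even against servers willing to be caught.

*3) Costs, rate, and capacity.* The upload cost $U$ is the total number of query bits. The download cost $D$ is the total number of answer qubits, including those used for teleportation. The rate is $R=L/D$.

For fixed $f$ and $e\ge0$, the capacity $C(e)$ is the supremum of $\liminf R$ over sequences of protocols with $L\to\infty$, $P_{\rm err}\to0$ and $\delta_{\lfloor eL\rfloor}\to0$. The number of rounds is unrestricted.

### B. Main results

**Theorem II.1.** *For every $f\ge2$ and $\eta>0$, there is $e>0$ such that, for infinitely many $L$, some three-round protocol satisfies*
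$$P_{\rm err}=0,\qquad R\ge1-\eta,\qquad U\le\eta D,\qquad \delta_{\lfloor eL\rfloor}\le2^{-eL}. \tag{1}$$
*Conversely, for every $e\ge0$,*
$$C(e)\le\frac1{\min\{f,\max\{1+e,2e\}\}}. \tag{2}$$
*Hence $C(0)=\lim_{e\downarrow0}C(e)=1$, $C(e)<1$ for $e>0$, and $C(e)=1/f$ for $e\ge f/2$.*

*Proof.* Sections III and IV prove (1) and (2), respectively. Downloading all files gives $C(e)\ge1/f$. ∎

By letting $\eta$ decrease slowly, we achieve rate $1$ against any prescribed bound $E=o(L)$.

**Theorem II.2.** *Let $f\ge2$, $L,\kappa\ge1$ and $E\ge0$ be integers, and put $\tau=L+2E+\kappa$. There is a protocol with $O(\tau\log(f\tau))$ rounds such that*
$$P_{\rm err}=0,\qquad \delta_E\le2^{-\kappa},\qquad U+D=O\big(\tau\log^{11}(f\tau)\big).$$
*Conversely, $P_{\rm err}+\sqrt{2\delta_E}\le1/3$ implies $D=\Omega(\min\{fL,L+E\})$. All implied constants are absolute.*

The protocol is given in Section V, and the lower bound in Section IV. For both constructions, the following lemma reduces the analysis to $0$-attacks.

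**Lemma II.1.** *Every protocol satisfies $\delta_E\le4^E\delta_0$.*

*Proof.* Given an $E$-attack, let each server prepare $|\Phi_E\rangle$ locally, run the attack on one half, and keep the other half. This is a $0$-attack. Projecting the two kept halves onto $|\Phi_E\rangle$ at the end produces $4^{-E}\rho_k$, where $\rho_k$ is the final state of the original attack. The projection does not increase the trace norm. ∎

## III. Construction of Protocol

The protocol has two parts. First, the user obtains a small number of random linear combinations of the data. Swap tests keep the coefficients mostly hidden from the servers. Second, the user sends its real queries as phases on a register supplied by $\mathtt{serv}_1$. The linear combinations let the user check beforehand that these phases will be invisible to the servers.

### A. Preliminaries

*1) Checked queries.* Let $g_1,\dots,g_m$ be functions from $\mathbb F_2^N$ to bit strings of a common length, known to the servers. The following procedure is called a *checked query*.

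For each $i\in[m]$, the user prepares $|\Phi_N\rangle$ on $\mathcal R_i\mathcal Q_i$ and on $\mathcal R'_i\mathcal Q'_i$. It teleports $\mathcal Q_i$ to $\mathtt{serv}_1$ and $\mathcal Q_i'$ to $\mathtt{serv}_2$, using halves of Bell pairs downloaded from the respective server in the preceding round. Each server applies $|v\rangle\mapsto|v\rangle|g_i(v)\rangle$ and returns the result. Let $\mathcal X_i$ consist of $\mathcal R_i$ and the $i$-th answer of $\mathtt{serv}_1$. Define $\mathcal Y_i$ likewise for $\mathtt{serv}_2$.

The user then chooses a uniform subset $T\subseteq[m]$ and measures the projector
$$\mathsf{Sym}_T=\prod_{i\in T}\frac{\mathsf I+\mathsf F_i}2,$$
where $\mathsf F_i$ swaps $\mathcal X_i$ and $\mathcal Y_i$. If the test fails, the user aborts. Otherwise it measures $\mathcal X_i$ in the computational basis for each $i\notin T$. Denote the whole outcome by $x$, and its part in the registers $\mathcal R_i$ by $v(x)$.

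With honest servers, $\mathcal X_i$ and $\mathcal Y_i$ are in the same pure state. The test passes, and the user obtains $(v_i,g_i(v_i))$ for $i\notin T$.

Under a $0$-attack, let $\mathcal B_j$ contain the memory of $\mathtt{serv}_j$ and any other registers that it has sent. The state $\rho$ before the test has two properties.

- **(P1)** It is separable between $\mathcal X\mathcal B_1$ and $\mathcal Y\mathcal B_2$.
- **(P2)** Its marginal on $\mathcal R\mathcal R'$ is maximally mixed.

Indeed, only classical messages have crossed this cut, and no one has acted on $\mathcal R\mathcal R'$. The unnormalized state of $\mathcal B_1\mathcal B_2$ for a passed test and outcome $x$ is
$$\omega_{T,x}=\operatorname{Tr}_{\mathcal X\mathcal Y}\big[(\mathsf{Sym}_T\otimes|x\rangle\langle x|)\rho\big].$$

**Lemma III.1.** *Let $\rho$ satisfy (P1) and (P2). For an integer $t\ge1$ and $\theta\in(0,1)$, put*
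$$\Lambda=\theta^{-3t}\exp\big(m2^N(3/4)^t\big).$$
*There are a state $\sigma$ and operators $\omega'_{T,x}\ge0$ such that, for all $T$ and $v$,*
$$\sum_x\operatorname{Tr}\omega'_{T,x}\le1,\qquad \sum_{x:\,v(x)=v}\omega'_{T,x}\le\Lambda\,2^{-N|T^c|}\sigma, \tag{3}$$
*and*
$$\mathbb E_T\sum_x\|\omega_{T,x}-\omega'_{T,x}\|_1\le2\sqrt{(t+1)\theta}. \tag{4}$$

Informally, servers that pass retain at most $\log\Lambda$ bits about $v$. The proof is in Appendix A.

*2) Hash tests and coherence.* The next lemma says that a register loses its coherence between distant strings when a hidden hash of it is correctly predicted.

Let $\mathcal S$ have a basis indexed by $\Sigma^m$, where $\Sigma$ is a finite alphabet, and let $d$ be the Hamming distance. Let $h$ be a random function on $\Sigma^m$ with
$$\Pr[h(s)=h(s')]\le(3/4)^{d(s,s')}. \tag{5}$$
Put $\Pi_{h,y}=\sum_{s:h(s)=y}|s\rangle\langle s|$.

**Lemma III.2.** *For each $\gamma\in(0,1)$ there is $\beta>0$, depending only on $\gamma$ and $|\Sigma|$, with the following property. Let $\sigma$ be a state on $\mathcal B\mathcal S$, and let $\sigma_{h,y}\ge0$ satisfy $\sum_y\sigma_{h,y}\le\sigma$ for every $h$. If $\|\mathsf O\|\le1$ and $\langle s|\mathsf O|s'\rangle=0$ whenever $d(s,s')\le\gamma m$, then*
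$$\Big|\mathbb E_h\sum_y\operatorname{Tr}\big[\mathsf O\,\Pi_{h,y}\sigma_{h,y}\Pi_{h,y}\big]\Big|\le2^{1-\beta m}.$$

The proof is in Appendix B.

*3) A classical scheme with short queries.* We use the star-product scheme [14] with algebraic-geometry codes. See [15] for another use of these codes in PIR.

**Lemma III.3.** *For every integer $F$ and $\eta\in(0,1)$, there are integers $N,r$ and a number $\gamma\in(0,1)$ such that the following holds for infinitely many $m$ and every positive multiple $b$ of $r$. There is a zero-error PIR scheme with $m$ virtual servers for $F$ files of $L'$ bits, where $(1-\eta)2bm\le L'\le2bm$. Virtual server $i$ stores rows $w_{i,1},\dots,w_{i,N}\in\mathbb F_2^{2b}$, receives $c_i\in\mathbb F_2^N$, and returns $\sum_ac_{i,a}w_{i,a}$. For each target file, any set of at most $\gamma m$ queries is jointly uniform.*

The proof is in Appendix C.

*4) Commuting Pauli operators.* Fix $i$, write $w_{i,a}=(x_a,z_a)$ with $x_a,z_a\in\mathbb F_2^b$, and put $\ell=b+N$. Let $\mathsf P_{i,a}$ be a Hermitian Pauli operator on $\ell$ qubits proportional to
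$$\mathsf X^{x_a}\mathsf Z^{z_a}\otimes\mathsf X^{\mathbf e_a}\mathsf Z^{y_a}.$$
Here $\mathbf e_a\in\mathbb F_2^N$ is the $a$-th unit vector. The $a'$-th entry of $y_a$ is $x_a\cdot z_{a'}+x_{a'}\cdot z_a$ for $a'<a$, and is zero otherwise.

The second factors cancel the commutation signs of the first factors, so $\mathsf P_{i,1},\dots,\mathsf P_{i,N}$ commute. Hence
$$\mathsf P_i(v)=\prod_a\mathsf P_{i,a}^{v_a}$$
is a Hermitian Pauli operator, and its first $b$ qubits carry the label $\sum_av_aw_{i,a}$.

Let $g_i(v)$ be the description of $\mathsf P_i(v)$ by $2\ell+1$ bits, including the sign. Every string of this length describes a Hermitian Pauli operator. For $s\in\mathbb F_2^N$, let $\mathsf E_{i,s}$ project onto the joint eigenspace on which $\mathsf P_{i,a}=(-1)^{s_a}$ for all $a$.

### B. QPIR protocol with rate approaching one

Fix $\eta\in(0,1)$ and put $u=\lceil1/\eta\rceil$. Cut each file into $u$ parts, and apply Lemma III.3 to these $F=fu$ parts with $b=ruN$. Thus $L=uL'$. The numbers $u,N,b,\gamma$ stay fixed as $m\to\infty$.

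The user samples $u$ independent query vectors $(c_{i,j})_{i\in[m]}$, $j\in[u]$. The $j$-th vector requests the $j$-th part of $W_K$.

*1) Protocol.*

**Step 1 (rounds 1 and 2).** The user makes a checked query for $g_1,\dots,g_m$.

**Step 2 (round 2).** For each $(i,j)\in[m]\times[u]$, $\mathtt{serv}_1$ prepares $|\Phi_\ell\rangle$ on $\mathcal A_{i,j}\mathcal C_{i,j}$ and $|0\rangle$ on an $N$-qubit register $\mathcal S_{i,j}$. It applies the unitary $\mathsf V_i=\sum_s\mathsf E_{i,s}\otimes\mathsf X^s$ to $\mathcal A_{i,j}\mathcal S_{i,j}$, obtaining
$$\sum_s(\mathsf E_{i,s}\otimes\mathsf I)|\Phi_\ell\rangle\otimes|s\rangle. \tag{6}$$
It sends $\mathcal C_{i,j}$, $\mathcal S_{i,j}$ and halves of $N$ further Bell pairs.

**Step 3.** For $i\notin T$, Step 1 gave the user a vector $v_i$ and the description of a Pauli operator $\mathsf G_i$. For each such $i$ and every $j$, the user measures $\mathsf G_i^\top\otimes\mathsf Z^{v_i}$ on $\mathcal C_{i,j}\mathcal S_{i,j}$. It aborts unless every outcome is $+1$.

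**Step 4 (round 3).** For all $i,j$, the user applies $\mathsf Z^{c_{i,j}}$ to $\mathcal S_{i,j}$ and teleports it back. Then $\mathtt{serv}_1$ applies $\mathsf V_i^\dagger$ and sends $\mathcal A_{i,j}$.

**Step 5.** The user measures each $\mathcal A_{i,j}\mathcal C_{i,j}$ in the Bell basis and runs the classical decoder.

*2) Error probability.* With honest servers, $\mathsf G_i=\mathsf P_i(v_i)$. We have
$$(\mathsf I\otimes\mathsf G^\top)|\Phi_\ell\rangle=(\mathsf G\otimes\mathsf I)|\Phi_\ell\rangle,\qquad \mathsf E_{i,s}\mathsf P_i(v)=(-1)^{v\cdot s}\mathsf E_{i,s}.$$
So the observable in Step 3 fixes (6), and the test passes without disturbance.

By the second identity, Step 4 leaves $\mathcal A_{i,j}\mathcal C_{i,j}$ in the state $(\mathsf P_i(c_{i,j})\otimes\mathsf I)|\Phi_\ell\rangle$. The Bell measurement therefore gives the answer of virtual server $i$ to $c_{i,j}$. Hence $P_{\rm err}=0$.

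*3) Upload cost, download cost, and rate.* Step 1 downloads $2m(2N+2\ell+1)$ qubits. Steps 2 and 4 download $um(2\ell+2N)$ qubits. Since $uN\le b$,
$$2bum\le D\le2b(u+9)m,\qquad U\le4Nm+2uNm+1\le7bm.$$
Thus $R\ge(1-\eta)/(1+9\eta)\ge1-10\eta$ and $U\le4\eta D$.

### C. Security against malicious communicating servers

Fix a $0$-attack. Nothing before Step 4 depends on $K$, so the aborted part of the final state is independent of $K$.

Let $\mathcal B$ consist of the servers' memories and the teleportation registers sent in Step 2. Let $\alpha$ be the unnormalized state of $\mathcal B\mathcal S$ when all tests pass. The non-aborted part of the final state is obtained by a fixed channel from
$$\mathcal D_K(\alpha)=\mathbb E_c\big[\mathsf Z^c\alpha\mathsf Z^c\big],$$
where $c=(c_{i,j})$. It suffices to compare $\mathcal D_k(\alpha)$ and $\mathcal D_{k'}(\alpha)$.

Regard a basis label $s=(s_{i,j})$ of $\mathcal S$ as a string of length $m$ over $\Sigma=\mathbb F_2^{uN}$. For uniform $T$ and $v$, define the function $h$, indexed by $(T,v)$, by
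$$h(s)=(v_i\cdot s_{i,j})_{i\notin T,\ j\in[u]}.$$
Each position where two strings differ separates their hashes with probability at least $1/4$, independently. So (5) holds.

Given $x$, Step 3 accepts with the projector $\sum_y\Pi_{h,y}\otimes\mathsf M_{x,y}$. Here the $\mathsf M_{x,y}$ are the joint eigenprojectors of the operators $\mathsf G_i^\top$ on the registers $\mathcal C_{i,j}$. They are mutually orthogonal, so
$$\alpha=\mathbb E_T\sum_{x,y}\Pi_{h,y}\operatorname{Tr}_{\mathcal C}[\mathsf M_{x,y}\omega_{T,x}]\,\Pi_{h,y},$$
where $h$ is indexed by $(T,v(x))$.

Define $\alpha'$ by the same formula with $\omega'$ from Lemma III.1. By (4), $\|\alpha-\alpha'\|_1\le2\sqrt{(t+1)\theta}$. Moreover,
$$\alpha'=\Lambda\,\mathbb E_h\sum_y\Pi_{h,y}\sigma_{h,y}\Pi_{h,y},\qquad 
\sigma_{h,y}=\frac{2^{N|T^c|}}\Lambda\sum_{x:\,v(x)=v}\operatorname{Tr}_{\mathcal C}[\mathsf M_{x,y}\omega'_{T,x}].$$
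By (3), $\sum_y\sigma_{h,y}\le\operatorname{Tr}_{\mathcal C}\sigma$ for every $h$.

The self-adjoint map $\mathcal D_k$ multiplies the $(s,s')$ block by $\mathbb E_c(-1)^{c\cdot(s+s')}$. By Lemma III.3, this number is independent of $k$ when $d(s,s')\le\gamma m$. So for any $\|\mathsf O_0\|\le1$, the operator $\mathsf O=\frac12(\mathcal D_k-\mathcal D_{k'})(\mathsf O_0)$ meets the hypotheses of Lemma III.2. Maximizing $|\operatorname{Tr}\mathsf O\alpha|$ over $\mathsf O_0$ gives
$$\delta_0\le2\sqrt{(t+1)\theta}+\Lambda\,2^{1-\beta m}. \tag{7}$$

Choose a constant $t$ with $2^N(3/4)^t\le(\beta\ln2)/4$, and put $\theta=2^{-\beta m/(12t)}$. Then $\Lambda\le2^{\beta m/2}$, and (7) decays exponentially in $m$. Since $L\le2bum$, there is $e>0$ such that $\delta_0\le2^{-3eL}$ for all large $m$. Lemma II.1 gives $\delta_{\lfloor eL\rfloor}\le2^{-eL}$. Replacing $\eta$ by $\eta/10$ proves (1).

## IV. Converse

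We adapt the purification attack of [2], [3] to an entanglement budget. The following proposition implies (2) and the lower bound in Theorem II.2.

**Proposition IV.1.** *If $\varepsilon=P_{\rm err}+\sqrt{2\delta_E}\le1/2$, then*
$$D\ge(1-h_2(\varepsilon))\min\{fL,\max\{L+E,2E\}\}.$$

*Proof.* Purify the user's operations. Let $\mathcal U$ be its final system, including all ancillas and a copy of the query sequence $q$. Consider an honest execution with $K=1$.

We first show that $I(W;\mathcal U)\le D$; compare [6, Section V]. Given $W=w$, the state of $\mathcal U$ is $\sum_q\mathsf K_q\,\xi_{w,q}\mathsf K_q^\dagger$. Here $\xi_{w,q}$ is the state of all answers when the servers are fed the fixed sequence $q$. The user's Kraus operators satisfy $\sum_q\mathsf K_q^\dagger\mathsf K_q=\mathsf I$ on the $2^D$-dimensional answer space. Since $\xi_{w,q}\le\mathsf I$, each of these states is bounded by the same operator $\sum_q\mathsf K_q\mathsf K_q^\dagger$, whose trace is $2^D$. Its relative entropy to the normalization of this operator is thus at most $D$, which proves the claim.

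Let $X$ consist of $j$ bits of $W_2,\dots,W_f$, and let $Y$ be the remaining bits of $W$. Suppose that, for each value $y$, an $E$-attack can run the purified honest servers on a uniform superposition of the values of $X$. The final state on the servers and $\mathcal U$ is pure for each $K$. The servers' marginals for $K=1$ and $K=k$ are within trace distance $\delta_E$.

By Uhlmann's theorem, a unitary on $\mathcal U$, depending on $y$ and $k$, maps the first pure state to within trace distance $\sqrt{2\delta_E}$ of the second. Measuring the servers' register $X$ recovers the honest execution. Hence, when $K=1$, each bit of $X$ can be guessed from $(\mathcal U,Y)$ with error at most $\varepsilon$. Each bit of $W_1$ can be guessed from $\mathcal U$ with error at most $\varepsilon$ as well. Fano's inequality, applied bit by bit, gives
$$D\ge I(W_1;\mathcal U)+I(X;\mathcal U\mid Y)\ge(1-h_2(\varepsilon))(L+j). \tag{8}$$

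There are two ways to carry out this attack. First, the servers can use $j=\min\{E,(f-1)L\}$ Bell pairs as their two copies of $X$.

Second, if $D\le2E$, then one server, say $\mathtt{serv}_2$, sends at most $E$ qubits. It forwards its queries to $\mathtt{serv}_1$, which simulates both servers and teleports the required answers back. The teleportation outcomes are independent uniform bits and can be discarded. In this case $j=(f-1)L$ is possible. Substituting the two choices into (8) proves the proposition. ∎

## V. QPIR for Files of Arbitrary Length

We now construct the protocol of Theorem II.2. As in [9], $\mathtt{serv}_1$ plays many classical servers in succession. Each real query is hidden among the positions of a checked query.

### A. Protocol

Let $c$ be a sufficiently large absolute integer constant, and put
$$\nu=\lceil\log(f\tau)\rceil,\qquad n=2\nu\tau,\qquad N=2\nu^2,\qquad t=c\nu^2,\qquad m=t^4.$$
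Let $\mathbb F$ be the field of size $2^{2\nu}\ge n+L$, and identify $\mathbb F^\nu$ with $\mathbb F_2^N$. Give the $l$-th bit of $W_k$ its own address $z_{k,l}\in\{0,1\}^\nu$. Let $g:\mathbb F^\nu\to\mathbb F$ be the multilinear polynomial that equals the stored bit at each address and vanishes on the rest of the cube.

Fix distinct points $a_1,\dots,a_n,a'_1,\dots,a'_L\in\mathbb F$. As in the interpolation scheme of [1], the user chooses a random polynomial curve $\chi:\mathbb F\to\mathbb F^\nu$. It is uniform among curves of degree less than $\tau+L$ with $\chi(a_l')=z_{K,l}$ for all $l$. Any $\tau$ of the queries $q_j=\chi(a_j)$ are then jointly uniform.

For $j=1,\dots,n$, the user performs the following stage, and stops at the first abort.

**Step 1.** Choose $T_j\subseteq[m]$ uniformly subject to $|T_j^c|\ge m/4$. Choose $i_j\in T_j^c$ uniformly.

**Step 2.** Make a checked query with $g_1=\dots=g_m=g$ and test set $T_j$. At position $i_j$ of $\mathtt{serv}_1$, teleport $|q_j\rangle$ instead of half of $|\Phi_N\rangle$, and measure the answer.

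Honest servers pass all tests and supply every $g(q_j)$. Since $\deg(g\circ\chi)<n$, the user interpolates $g\circ\chi$ and reads $W_K$ at $a'_1,\dots,a'_L$. There are $2n$ rounds, and $U+D=O(nmN)=O(\tau\nu^{11})$.

### B. User secrecy

For a matrix-valued random variable $G$, write $\|G\|_{L_p}=(\mathbb E\operatorname{Tr}|G|^p)^{1/p}$. We use the following case of an inequality of Ricard and Xu.

**Proposition V.1** ([16]). *If $1<p\le2$ and $\mathcal E$ is a conditional expectation, then*
$$\|\mathcal EG\|_{L_p}^2+(p-1)\|G-\mathcal EG\|_{L_p}^2\le\|G\|_{L_p}^2 .$$

Fix a $0$-attack, and for now fix all $T_j$ and $i_j$. Stage $j$ acts as a channel $\mathcal N_j(q_j)$ on the servers' memories and a classical abort flag. Write
$$\mathcal N_j(q)=\bar{\mathcal N}_j+\Delta_j(q),$$
where $\bar{\mathcal N}_j$ is the average over uniform $q$. The map $\Delta_j(q)$ vanishes on the aborted part and at most doubles the trace norm.

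Expand $\mathcal N_n(q_n)\cdots\mathcal N_1(q_1)$. A term with at most $\tau$ factors $\Delta$ has an expectation independent of $K$. Following [17], group the other terms by their first $\tau+1$ factors $\Delta$. There are $\binom n{\tau+1}\le(6\nu)^{\tau+1}$ groups.

Consider a group whose first $\tau$ factors lie in the set $J$ and whose next factor is at stage $j$. The stages after $j$ sum to a channel. So the trace norm of the group is at most $2\|Z\|_1$, where $Z$ is the non-aborted part after stage $j-1$, with $\Delta$ at the stages in $J$ and $\bar{\mathcal N}$ elsewhere. The operator $Z$ depends on only $\tau$ queries, and these are jointly uniform. We claim that, averaged over them and over the test sets and positions,
$$\mathbb E\|Z\|_1\le2(4/t)^\tau. \tag{9}$$

To prove this, run the first $j-1$ stages with halves of $|\Phi_N\rangle$ at every position, and postpone all tests. Postponing does not change the non-aborted part. The resulting state satisfies (P1) and (P2), with at most $nm$ positions, and it does not depend on the test sets or the chosen positions.

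Apply Lemma III.1 with $\theta=t^{-4\tau}$, and let $T$ be the union of the test sets. For large $c$, the exponential factor in $\Lambda$ is at most $2$. Thus
$$\log\Lambda\le13\,\tau\, t\log t.$$
Put $F(v)=2^{N|T^c|}\sum_{x:v(x)=v}\omega_{T,x}$, and define $F'$ in the same way from $\omega'$. Then $F(v)$ is the non-aborted state when the untested queries to $\mathtt{serv}_1$ are $|v\rangle$.

Let $I=\{(j',i_{j'}):j'\in J\}$, and let $\mathcal E_a$ average over coordinate $a$ of $v$. Then $Z$ is the function
$$F^I=\prod_{a\in I}(\mathrm{id}-\mathcal E_a)\prod_{a\notin I}\mathcal E_a\,F$$
evaluated at the queries.

The conditioning in Step 1 excludes probability at most $n\exp(-m/8)\le1/2$. By (4),
$$\mathbb E\|(F-F')^I\|_1\le2^{\tau+2}\sqrt{t+1}\;t^{-2\tau}\le(4/t)^\tau. \tag{10}$$

For the main term, fix $T$ and put
$$s=\frac1{13\,t\log t},\qquad p=1+s,\qquad G=\sigma^{-s/2p}F'\sigma^{-s/2p}.$$
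By (3), $G\le\Lambda\sigma^{1/p}$. Operator monotonicity of $x^s$ gives $\operatorname{Tr}G^p\le\Lambda^s\operatorname{Tr}F'$. Hence $\|G\|_{L_p}\le\Lambda^s\le2^\tau$.

Apply Proposition V.1 successively to the coordinates of one stage. The squared norms of the martingale differences sum to at most $s^{-1}\|G\|_{L_p}^2$. Averaging each difference over the other coordinates of that stage does not increase its norm. Repeating this for all stages in $J$, and averaging over the remaining stages, gives
$$\sum_I\|G^I\|_{L_p}^2\le s^{-\tau}\|G\|_{L_p}^2 .$$
The set $I$ is uniform among at least $(m/4)^\tau$ choices. Hölder's inequality gives $\mathbb E_v\|F'^I\|_1\le\|G^I\|_{L_p}$. Since $sm\ge t^2$ for large $c$,
$$\mathbb E_{I,v}\|F'^I\|_1\le\Big(\frac4{sm}\Big)^{\tau/2}2^\tau\le(4/t)^\tau.$$
Together with (10), this proves (9).

Summing over the groups, we obtain
$$\delta_0\le4(6\nu)^{\tau+1}(4/t)^\tau\le4(144/c)^\tau\le2^{-\tau}$$
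for large $c$. Lemma II.1 gives $\delta_E\le2^{2E-\tau}\le2^{-\kappa}$. This completes the proof of Theorem II.2. ∎

## VI. Conclusion

We have shown that information-theoretic PIR remains efficient when both servers are malicious and communicate classically, provided that their entanglement is limited. For a fixed number of files, the capacity is $1$ with sublinear entanglement and less than $1$ at every positive entanglement rate. For general parameters and a small constant secrecy error, the optimal communication is determined up to a polylogarithmic factor.

The exact value of $C(e)$ for $0<e<f/2$ remains open. In particular, the entanglement rate tolerated in (1) is small and depends on $f$ and $\eta$. We also do not know whether rate $1$ is achievable against these servers in two rounds, or with perfect user secrecy.

## Appendix A. Proof of Lemma III.1

We need an inequality of Brascamp–Lieb type, similar to that of [18].

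**Lemma A.1.** *Color the elements of a finite set independently with colors $0,\dots,t$, and let $U_l$ be the class of color $l$. For nonnegative functions $\phi_l$,*
$$\mathbb E\prod_l\phi_l(U_l)\le\prod_l\big(\mathbb E\,\phi_l(U_l)^2\big)^{1/2}.$$

*Proof.* Consider one element, with color probabilities $p_l$. By scaling and continuity, assume $\phi_l(\emptyset)=1$, and let $x_l$ be the other value of $\phi_l$. Write $x_l=\max(x_l,1)\min(x_l,1)$ and $z_l=p_l(x_l^2-1)$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_lp_lx_l\Big)^2\le\Big(1+\sum_{z_l\ge0}z_l\Big)\Big(1+\sum_{z_l<0}z_l\Big)\le\prod_l(1+z_l).$$
The last step uses $1+\sum z_l\le\prod(1+z_l)$ for numbers $z_l\ge-1$ of the same sign. This proves the one-element case. In general, apply it to the last element conditionally on the other colors, and use induction. ∎

By (P1), $\rho$ is a mixture of pure product states $|a_\lambda\rangle_{\mathcal X\mathcal B_1}|b_\lambda\rangle_{\mathcal Y\mathcal B_2}$. We omit $\lambda$ when it is fixed.

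**The part that can pass.** As in the product test [19], $\mathbb E_T\mathsf{Sym}_T=\mathbb E_S\prod_{i\in S}\mathsf F_i$, where $S$ contains each position independently with probability $1/4$. Let $b_S$ be the marginal of $|b\rangle$ on $\mathcal Y_S$, regarded as an operator on $\mathcal X_S$. Put $\mathsf A=\mathbb E_S\,b_S$. For every vector $|a'\rangle$,
$$\mathbb E_T\big\|\mathsf{Sym}_T|a'\rangle|b\rangle\big\|^2=\langle a'|\mathsf A|a'\rangle.$$
Let $\Pi$ project onto the eigenvalues of $\mathsf A$ that are at least $\theta$. Then
$$\mathbb E_T\big\|\mathsf{Sym}_T(\mathsf I-\Pi)|a\rangle|b\rangle\big\|^2\le\theta. \tag{11}$$

**A bound on its amplitudes.** Fix $T$ and $v$. For $V\subseteq T^c$, let $\Gamma_V$ project onto $\mathcal R_V=v_V$, and put $\Gamma=\Gamma_{T^c}$. Let $\pi(V)$ be the probability that measuring $\mathcal R'_V$ in $|b\rangle$ gives $v_V$.

Since $\Pi\le\theta^{-2t}\mathsf A^{2t}$,
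$$\|\Gamma\Pi\|\le\theta^{-t}\|\Gamma\mathsf A^t\|\le\theta^{-t}\,\mathbb E\|\Gamma b_{S_1}\cdots b_{S_t}\|,$$
where $S_1,\dots,S_t$ are independent copies of $S$.

Color $i\in T^c$ by the first $l$ with $i\in S_l$, and by $0$ if there is none. The projector $\Gamma_{U_l}$ commutes with $b_{S_1},\dots,b_{S_{l-1}}$. Hence
$$\Gamma b_{S_1}\cdots b_{S_t}=\Gamma_{U_0}(\Gamma_{U_1}b_{S_1})\cdots(\Gamma_{U_t}b_{S_t}).$$
For $V\subseteq S$, we have $\|\Gamma_Vb_S\|^2\le\operatorname{Tr}_{\mathcal X_S}[\Gamma_Vb_S]=\pi(V)$.

Put $r_l=\mathbb E\big[2^{N|U_l|}\pi(U_l)\big]$, with the expectation over the coloring. Since $|T^c|=\sum_l|U_l|$, Lemma A.1 gives
$$2^{N|T^c|}\|\Gamma\Pi\|^2\le\theta^{-2t}\,\mathbb E\big[2^{N|U_0|}\big]\prod_{l=1}^tr_l\le\theta^{-2t}\exp\big(m2^N(3/4)^t\big)\prod_{l=1}^tr_l. \tag{12}$$

Now draw $\lambda$, and draw $v$ by measuring $|a_\lambda\rangle$. For fixed $V$, the mean of $\pi(V)$ is the probability that $\mathcal R_V$ and $\mathcal R'_V$ agree in $\rho$. By (P2), this is $2^{-N|V|}$. So every $r_l$ has mean $1$.

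Call $(\lambda,v)$ *good* for $T$ if $r_l\le1/\theta$ for all $l$. By Markov's inequality, the other pairs have total probability at most $t\theta$. For a good pair, (12) gives
$$\|\Gamma\Pi\|^2\le\Lambda2^{-N|T^c|}. \tag{13}$$

**Definition of $\omega'$.** Put
$$|\psi\rangle=(\mathsf{Sym}_T\otimes|x\rangle\langle x|)\,|a\rangle|b\rangle,\qquad|\psi'\rangle=(\mathsf{Sym}_T\otimes|x\rangle\langle x|)\,\Pi|a\rangle|b\rangle,$$
except that $|\psi'\rangle=0$ if $(\lambda,v(x))$ is not good. Define
$$\omega'_{T,x}=\mathbb E_\lambda\operatorname{Tr}_{\mathcal X\mathcal Y}|\psi'\rangle\langle\psi'|,\qquad\sigma=\mathbb E_\lambda\,a_{\mathcal B_1}\otimes b_{\mathcal B_2}.$$

The trace bound in (3) is immediate. For a good pair, $\mathsf{Sym}_T\le\mathsf I$ gives
$$\sum_{x:\,v(x)=v}\operatorname{Tr}_{\mathcal X\mathcal Y}|\psi'\rangle\langle\psi'|\le\operatorname{Tr}_{\mathcal X}\big[\Pi\Gamma\Pi\,|a\rangle\langle a|\big]\otimes b_{\mathcal B_2}\le\|\Gamma\Pi\|^2\,a_{\mathcal B_1}\otimes b_{\mathcal B_2}.$$
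With (13), this proves the rest of (3).

By (11) and the bound on the pairs that are not good,
$$\mathbb E_{\lambda,T}\sum_x\|\psi-\psi'\|^2\le(t+1)\theta.$$
Finally, $\big\||\psi\rangle\langle\psi|-|\psi'\rangle\langle\psi'|\big\|_1\le(\|\psi\|+\|\psi'\|)\|\psi-\psi'\|$. The Cauchy–Schwarz inequality now gives (4). ∎

## Appendix B. Proof of Lemma III.2

Let $|\psi\rangle$ purify $\sigma$ with a system $\mathcal H$. Since $\sum_y\sigma_{h,y}\le\sigma$, there are operators $\mathsf M_{h,y}\ge0$ on $\mathcal H$ with
$$\sum_y\mathsf M_{h,y}\le\mathsf I,\qquad\sigma_{h,y}=\operatorname{Tr}_{\mathcal H}\big[\mathsf M_{h,y}|\psi\rangle\langle\psi|\big].$$
For the canonical purification, take the transpose of $\sigma^{-1/2}\sigma_{h,y}\sigma^{-1/2}$.

The contractions
$$\mathsf G_h=\sum_y\Pi_{h,y}\otimes\mathsf M_{h,y},\qquad\mathsf O_h=\sum_y\Pi_{h,y}\mathsf O\Pi_{h,y}$$
commute. The quantity to be bounded is $|\langle\psi|\Theta|\psi\rangle|$, where $\Theta=\mathbb E_h\mathsf G_h\mathsf O_h$.

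Put $\mathsf A=\mathbb E_h\mathsf G_h$, $\mathsf B=\mathbb E_h\mathsf O_h^\dagger\mathsf O_h$ and $\mathsf C=\Theta^\dagger\Theta$. By convexity, $\mathsf C\le\mathbb E_h(\mathsf G_h\mathsf O_h)^\dagger(\mathsf G_h\mathsf O_h)$, so $\mathsf C\le\mathsf A$ and $\mathsf C\le\mathsf B$. Therefore
$$\|\Theta\|^4\le\|\mathsf C^{1/2}\mathsf A\mathsf C^{1/2}\|=\|\mathsf A^{1/2}\mathsf C\mathsf A^{1/2}\|\le\|\mathsf A^{1/2}\mathsf B\mathsf A^{1/2}\|=\|\mathsf B^{1/2}\mathsf A\mathsf B^{1/2}\|. \tag{14}$$

We have $\mathsf B\le\mathsf I$. Write $\mathsf O_{s's}=\langle s'|\mathsf O|s\rangle$ and $\epsilon=(3/4)^{\gamma m}$. By (5) and the assumption on $\mathsf O$,
$$\langle s|\mathsf B|s\rangle=\sum_{s'}\Pr[h(s)=h(s')]\,\mathsf O_{s's}^\dagger\mathsf O_{s's}\le\epsilon\,\mathsf I.$$

Let $|\varphi\rangle$ be a unit vector on $\mathcal B\mathcal S\mathcal H$, with marginal $\zeta$ on $\mathcal H$. Define
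$$\zeta_s=\operatorname{Tr}_{\mathcal B\mathcal S}\big[\mathsf B^{1/2}|s\rangle\langle s|\mathsf B^{1/2}\,|\varphi\rangle\langle\varphi|\big].$$
Since $\|\mathsf B^{1/2}|s\rangle\langle s|\mathsf B^{1/2}\|=\|\langle s|\mathsf B|s\rangle\|$, we have $0\le\zeta_s\le\epsilon\zeta$. Also $\sum_s\zeta_s\le\zeta$.

Choose $\gamma'\in(0,\gamma/2)$ with $h_2(\gamma')+\gamma'\log|\Sigma|\le(\gamma/2)\log(4/3)$. A Hamming ball of radius $\gamma'm$ then has at most $\epsilon^{-1/2}$ points. Splitting the sum at this radius gives, for every $s'$,
$$\sum_s\Pr[h(s)=h(s')]\,\zeta_s\le\mu\zeta,\qquad\mu=2(3/4)^{\gamma'm}. \tag{15}$$

We finish with the Cauchy–Schwarz step used in leftover hashing [20]. Put $\zeta_{h,y}=\sum_{s:h(s)=y}\zeta_s$. Then
$$\begin{aligned}\langle\varphi|\mathsf B^{1/2}\mathsf A\mathsf B^{1/2}|\varphi\rangle^2&=\Big(\mathbb E_h\sum_y\operatorname{Tr}\mathsf M_{h,y}\zeta_{h,y}\Big)^2\\&\le\Big(\mathbb E_h\sum_y\operatorname{Tr}(\zeta^{1/2}\mathsf M_{h,y})^2\Big)\Big(\mathbb E_h\sum_y\operatorname{Tr}(\zeta^{-1/2}\zeta_{h,y})^2\Big).\end{aligned}$$
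The first factor is at most $\mathbb E_h\sum_y\operatorname{Tr}\zeta\mathsf M_{h,y}\le1$. The second equals
$$\sum_{s,s'}\Pr[h(s)=h(s')]\operatorname{Tr}\big[\zeta^{-1/2}\zeta_s\zeta^{-1/2}\zeta_{s'}\big],$$
which is at most $\mu$ by (15). So (14) gives $\|\Theta\|\le\mu^{1/8}$. The lemma follows with $\beta=(\gamma'/8)\log(4/3)$. ∎

## Appendix C. Proof of Lemma III.3

For every square prime power $q$, there are curves over $\mathbb F_q$ of unbounded genus whose number of rational points divided by the genus tends to $\sqrt q-1$ [21].

Choose $s\ge4$ with $(s-1)/(s+3)\ge1-\eta$, and take $q=2^r$ with $r$ even and large. For infinitely many $m$, there is then a curve of genus $g$ with distinct rational points $P_1,\dots,P_m,P_\infty$ such that
$$a:=\lfloor m/(s+2)\rfloor\ge m/(s+3),\qquad g\le a/s.$$

Let $V$ be the space of functions whose only possible pole is at $P_\infty$, of order less than $a$. The Riemann–Roch theorem and counting zeros give three facts.

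- We have $a-g\le\dim V\le a$, and any $a$ evaluations determine an element of $V$.
- Any $a-2g$ evaluations of a uniform element of $V$ are jointly uniform.
- Any $2a$ evaluations determine a sum of products of two elements of $V$.

Represent file $k$ by $s$ vectors $\varphi_{k,1},\dots,\varphi_{k,s}\in V^{2b/r}$. Its length $L'=2bs\dim V$ lies in the required range. Choose disjoint sets $I_0,I_1,\dots,I_s\subseteq[m]$ with $|I_0|=2a$ and $|I_j|=a$ for $j\ge1$.

To retrieve file $K$, draw independent uniform $z_{k,j}\in V$. Send virtual server $i$ the coefficients
$$c_{i,k,j}=z_{k,j}(P_i)+\mathbf 1[k=K,\ i\in I_j].$$
It returns $\sum_{k,j}c_{i,k,j}\,\varphi_{k,j}(P_i)$.

The answers in $I_0$ determine $\sum_{k,j}z_{k,j}\varphi_{k,j}$. After this function is subtracted, the answers in $I_j$ determine $\varphi_{K,j}$. Any $a-2g\ge a/2$ queries are jointly uniform, so we may take $\gamma=1/(2s+6)$. Expanding the coefficients in a basis of $\mathbb F_q$ over $\mathbb F_2$ gives the stated binary form with $N=Fsr$. ∎

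## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, 1998.

[2] A. Nayak, "Optimal lower bounds for quantum automata and random access codes," *Proc. FOCS*, 1999.

[3] Ä. Baumeler and A. Broadbent, "Quantum private information retrieval has linear communication complexity," arXiv:1304.5490.

[4] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] M. Ball, V. Podolskii, and M. Prior, "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483.

[6] S. Song and M. Hayashi, "Capacity of quantum private information retrieval with multiple servers," arXiv:1903.10209.

[7] S. Song and M. Hayashi, "Capacity of quantum private information retrieval with colluding servers," arXiv:2001.04436.

[8] F. Le Gall, "Quantum private information retrieval with sublinear communication complexity," arXiv:1107.5881.

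[9] I. Kerenidis, M. Laurière, F. Le Gall, and M. Rennela, "Privacy in quantum communication complexity," arXiv:1409.8488.

[10] D. Aharonov, Z. Brakerski, K.-M. Chung, A. Green, C.-Y. Lai, and O. Sattath, "On quantum advantage in information theoretic single-server PIR," arXiv:1902.09768.

[11] V. Giovannetti, S. Lloyd, and L. Maccone, "Quantum private queries," *Phys. Rev. Lett.*, vol. 100, 2008.

[12] M. Hayashi and Y. Ito, "Quantum secure blind decryption with two users," arXiv:2606.01949.

[13] M. Ben-Or, A. Hassidim, and H. Pilpel, "Quantum multi prover interactive proofs with communicating provers," arXiv:0806.3982.

[14] R. Freij-Hollanti, O. Gnilke, C. Hollanti, and D. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

[15] O. Makkonen, D. Karpuk, and C. Hollanti, "Algebraic geometry codes for cross-subspace alignment in private information retrieval," *Proc. ISIT*, 2024.

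[16] É. Ricard and Q. Xu, "A noncommutative martingale convexity inequality," *Ann. Probab.*, vol. 44, 2016.

[17] M. Forbes and Z. Kelley, "Pseudorandom generators for read-once branching programs, in any order," *Proc. FOCS*, 2018.

[18] E. Carlen, E. Lieb, and M. Loss, "An inequality of Hadamard type for permanents," *Methods Appl. Anal.*, vol. 13, 2006.

[19] A. Harrow and A. Montanaro, "Testing product states, quantum Merlin–Arthur games and tensor optimization," *J. ACM*, vol. 60, 2013.

[20] M. Tomamichel, C. Schaffner, A. Smith, and R. Renner, "Leftover hashing against quantum side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[21] A. Garcia and H. Stichtenoth, "A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound," *Invent. Math.*, vol. 121, 1995.
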